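\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,latexsym,theorem}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newenvironment{Proofc}[1]{\smallskip\par\noindent\textsc{#1}\quad}{\hfill$\Box$\bigskip\par}
\newenvironment{Proof}{\begin{Proofc}{Proof}}{\end{Proofc}}
\newcommand{\G}{\Gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\pd}{\partial}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cS}{{\cal S}}
\newcommand{\sA}{{\sf A}}
\newcommand{\sB}{{\sf B}}
\newcommand{\sC}{{\sf C}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ind}{ind}

\begin{document}
\title{Stationary Mean Field Games systems on networks with supercritical aggregation}
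\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stationary Mean Field Games system on a finite network, with a local coupling unbounded from below. The Hamiltonian is convex, satisfies growth conditions of order $q>1$, and is asymptotically compatible at the vertices. If the coupling is eventually nonincreasing and is not $O(m^{q/(q-1)})$, we prove that there are infinitely many classical solutions on every network which is not a single cycle. The coupling need not be small, and it may decrease arbitrarily fast. At the critical growth, for Hamiltonians asymptotic to a multiple of $|p|^q$ on each edge, we give an explicit existence criterion which is met by arbitrarily strong couplings. Both results follow from a degree formula.
\end{abstract}
\begin{description}
\item[\textbf{MSC 2020}:] 35R02, 35Q89, 49N80, 47H11.
\item[\textbf{Keywords}:] mean field games, networks, aggregation, topological degree.
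\end{description}

\section{Introduction}\label{intro}

Mean Field Games (MFG) model the equilibria of large populations of rational agents \cite{hmc,ll}. In the stationary case, a Hamilton-Jacobi-Bellman equation for the value function $u$ and the ergodic constant $\rho$ is coupled with a Fokker-Planck equation for the density $m$, through a cost $V(m)$. If $V$ is decreasing the agents tend to gather, and the diffusion may be too weak to provide a priori bounds.

Stationary MFG systems on networks were introduced by Camilli and Marchi \cite{cm}. For convex Hamiltonians of quadratic growth, their main theorem states existence for every $V\in C^1([0,+\infty))$, and uniqueness for strictly monotone $V$. Achdou, Dao, Ley and Tchou observed that the existence proof applies only to bounded $V$ \cite[Remark 1.14]{adlt}. They proved existence for continuous couplings bounded from below, Hamiltonians of growth $q\in(1,2]$ and general Kirchhoff coefficients. Sticky vertices are treated in \cite{bc}.

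For $V(m)=-\kappa m^\alpha$, the critical exponent in dimension one is $q'=q/(q-1)$. On the one-dimensional torus, Cirant \cite{ci} gives a solution if $\alpha<q'$, or if $\alpha\ge q'$ and $\kappa$ is small; see \cite{ccv,ckwz,ktz} for later work in Euclidean domains. For $H=p^2$, the Hopf-Cole transform leads to positive solutions with prescribed mass of a nonlinear Schr\"odinger equation on a compact graph, a problem which always has a constant solution. In the supercritical range, a second positive solution is found in \cite{cjs} for small masses, and infinitely many sign-changing solutions are found in \cite{gw} for every mass. Peaked solutions at large frequency are constructed in \cite{cdps,kp}. For a general Hamiltonian there is no such transform and no constant solution, and a flux may circulate along the cycles. We know of no existence result in this generality for strong critical or supercritical couplings.

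Our purpose is to treat these couplings. Theorem \ref{super} gives infinitely many solutions when $V$ is supercritical along a sequence and nonincreasing at infinity up to a factor $2$. It covers $-\kappa m^\alpha$ for all $\kappa>0$ and $\alpha>q'$, and also $-e^m$. Theorem \ref{crit} deals with the critical exponent. We allow every $q>1$, but we add to the hypotheses of \cite{cm} a growth bound on $\pd_xH$ and a compatibility condition at the vertices as $|p|\to\infty$. Theorem \ref{super} excludes one configuration, a single cycle whose edges all have the same weight. We keep the transition conditions of \cite{cm} and do not consider the more general ones of \cite{adlt}.

The proof rests on a conservation law. If $-\rho$ is large and the mass is bounded, a weighted perimeter of a superlevel set $\{m>R\}$ is constant along continuous families of solutions, even when peaks pass through a vertex. We compute the degree of the solutions with given perimeter and show that it is nonzero infinitely often. A continuation in $\rho$ then produces solutions of mass one. The use of a nodal count in place of an a priori bound comes from \cite{ra,cmz}. We also borrow the use of the flux as an unknown from one-dimensional MFG \cite{gnp}, the slowly varying energy from the theory of highly oscillating solutions \cite{fmt}, and the encoding of degrees in a generating function from \cite{cl}. A finite dimensional degree is used in \cite{cdps} to place peaks at vertices of odd degree.

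Section \ref{sec2} reduces the system to a finite dimensional equation. Section \ref{sec3} contains the statements, the estimates and the proofs of the theorems. The degree of a model problem is computed in Appendix \ref{app}.

\vskip 8mm
{\bf Networks.} The network $\G$ is finite and connected, with vertices $\{v_i\}_{i\in I}$ and edges $\{e_j\}_{j\in J}$. Each edge joins two distinct vertices and is identified with $[0,l_j]$. We set $Inc_i=\{j:v_i\in e_j\}$; vertices of degree one are allowed. For $j\in Inc_i$ we put $n_{ij}=1$ if $v_i$ corresponds to $0$, and $n_{ij}=-1$ if it corresponds to $l_j$. The restriction of a function $u$ to $e_j$ is $u_j$. The space $C^k(\G)$ consists of the continuous functions with $u_j\in C^k([0,l_j])$ for all $j$. The space of circulations is
\[
\cC=\Big\{c\in\R^J:\ \sum_{j\in Inc_i}n_{ij}c_j=0\ \text{ for all } i\in I\Big\},
\]
and $\Pi$ is the orthogonal projection of $\R^J$ onto $\cC$. The kernel of $\Pi$ consists of the increments along the edges of functions defined on the vertices.

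\section{A finite dimensional formulation of the MFG system}\label{sec2}

Given $\nu_j>0$, we look for $(u,m,\rho)\in C^2(\G)\times C^2(\G)\times\R$ such that
\begin{equation}\label{MFG}
\left\{\begin{aligned}
&-\nu_ju''+H_j(x,u')+\rho=V(m) &&\text{on } e_j,\\
&\nu_jm''+\big(m\,\pd_pH_j(x,u')\big)'=0 &&\text{on } e_j,\\
&\sum_{j\in Inc_i}n_{ij}\nu_ju_j'(v_i)=0 && i\in I,\\
&\sum_{j\in Inc_i}n_{ij}\big[\nu_jm_j'+m\,\pd_pH_j(\cdot,u_j')\big](v_i)=0\quad && i\in I,\\
&\int_\G u\,dx=0,\qquad \int_\G m\,dx=1,\qquad m>0 .
\end{aligned}\right.
\end{equation}

\emph{Rescaling.} We embed \eqref{MFG} in a family of first order problems. The \emph{data} are numbers $\e,r_{ij},\omega_j>0$, $\gamma\ge0$, $\theta\in[0,1]$ and functions $h_j\in C^2([0,l_j]\times\R)$, $f\in C^1([0,+\infty))$. A \emph{solution} consists of a positive $m\in C^1(\G)$, functions $p_j\in C^1([0,l_j])$ and $c\in\cC$ such that, with $p_{ij}:=n_{ij}p_j(v_i)$,
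\begin{align}
&\e\nu_jp'=h_j(x,p)-1+f(m),\qquad \e\nu_jm'=c_j-m\,\pd_ph_j(x,p)\quad\text{on }e_j,\label{ode}\\
&\sum_{j\in Inc_i}\frac{\omega_j}{r_{ij}}\,p_{ij}-\frac{\gamma}{\sqrt{m(v_i)}}=0\qquad (i\in I),\label{vert}\\
&(1-\theta)\,\Pi\Big(\int_{e_j}p\,dx\Big)_{j\in J}+\theta c=0.\label{cyc}
\end{align}
We call $\int_\G m\,dx$ its \emph{mass}, and we set $g(m)=m^{-1}\int_0^mf$. For positive numbers $\lambda$, $w_j$, $b_i$, consider the data
\begin{equation}\label{true}
\begin{gathered}
\e=\lambda^{-1/q'},\qquad h_j(x,p)=\lambda^{-1}H_j(x,\lambda^{1/q}p),\qquad f=-V/\lambda,\\
\omega_j=w_j,\qquad r_{ij}=b_iw_j/\nu_j,\qquad\theta=0 .
\end{gathered}
\end{equation}
Then \eqref{cyc} says that $\lambda^{1/q}p$ is the derivative of a continuous function $u$, which we take with zero mean. If $\gamma=0$ and the mass is one, $(u,m,-\lambda)$ solves \eqref{MFG}. The parameter $\gamma$ will keep $m$ away from zero, and $\theta$ will be used to remove the flux $c$.

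\vskip 8pt
\emph{Shooting.} Take $m(v_i)>0$, $p_{ij}\in\R$ and $c\in\cC$ as unknowns. On an edge $e_j$ going from $v_i$ to $v_k$, solve \eqref{ode} with initial value $(m(v_i),p_{ij})$ and impose the matching equation
\begin{equation}\label{match}
(m(v_k),-p_{kj})-(m_j(l_j),p_j(l_j))=0 .
\end{equation}
The left-hand sides of \eqref{vert}, \eqref{cyc} and \eqref{match} define a continuous map $F$ between spaces of dimension $|I|+2|J|+\dim\cC$. Its domain is the open set where these Cauchy problems are solvable on the whole edges with $m>0$, and its zeros are the solutions.

A set $\cS$ of zeros is \emph{isolated} if it is compact and relatively open in $F^{-1}(0)$. Its index $\ind\cS$ is the Brouwer degree of $F$ on a small neighbourhood of $\cS$. Besides additivity, the product formula and changes of variables, we use the following standard properties of the degree (see \cite{de}).
\begin{itemize}
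\item[(I1)] Let $F$ depend continuously on a parameter in a compact interval. If $\Sigma$ is a compact and relatively open subset of the set of pairs (parameter, zero), then all the slices of $\Sigma$ have the same index.
\item[(I2)] The index is unchanged if $F$ is multiplied, near $\cS$, by a continuous matrix function with positive determinant.
\end{itemize}

\section{Main results}\label{sec3}

We assume that, for some $q>1$ and $C_H>0$,
\begin{align}
&H_j\in C^2([0,l_j]\times\R)\ \text{ is convex in }p,\label{H1}\\
&H_j(x,p)\ge C_H^{-1}|p|^q-C_H,\qquad |H_j(x,p)|+|\pd_xH_j(x,p)|\le C_H(1+|p|^q),\label{H2}
\end{align}
and that there are \emph{weights} $w_j>0$ such that
\begin{equation}\label{H3}
\lim_{t\to+\infty}\frac{H_j(v_i,\pm w_jt/\nu_j)}{H_k(v_i,w_kt/\nu_k)}=1\qquad\text{for all } i\in I,\ j,k\in Inc_i .
\end{equation}

\begin{Theorem}\label{super}
Assume \eqref{H1}--\eqref{H3}, and that $\G$ is not a cycle with all the $w_j$ equal. Let $V\in C^1([0,+\infty))$ satisfy, for some $s_0>0$,
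\begin{equation}\label{V}
\liminf_{m\to+\infty}\frac{V(m)}{m^{q'}}=-\infty,\qquad V(m)\le\tfrac12V(s)\quad\text{for } m\ge s\ge s_0 .
\end{equation}
Then \eqref{MFG} has a sequence of solutions $(u_n,m_n,\rho_n)$ with $\rho_n\to-\infty$ and $\max_\G m_n\to+\infty$.
\end{Theorem}

\begin{Remark}\rm
Given the first condition in \eqref{V}, the second holds if $V$ is eventually nonincreasing. Condition \eqref{H3} holds with $w_j=\nu_j$ if, at each vertex, the functions $H_j(v_i,\cdot)$ are even and coincide. It holds with $w_j=\nu_ja_j^{-1/q}$ if $H_j(v_i,p)/|p|^q\to a_j\hat a_i$ as $|p|\to\infty$, where $a_j,\hat a_i>0$. On a tree, arbitrary positive limits can be written in this form. On any network, an admissible example is
\[
H_j(x,p)=a_j\,a(x)(1+p^2)^{q/2}+B_j(x)p+U_j(x),
\]
with $a_j>0$, $0<a\in C^2(\G)$ and arbitrary $B_j,U_j\in C^2([0,l_j])$.
\end{Remark}

To state the second result, write $w(S)=\sum_{j\in S}w_j$ and $W_i=w(Inc_i)$. Let $\cP$ be the set of the sums $\sum_jN_jw_j$ with integers $N_j\ge0$; it is locally finite. We define integers $d_P$ by expanding, for $0<t<1$,
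\begin{equation}\label{Z}
\begin{gathered}
Z(t)=\sum_{P\in\cP}d_Pt^P:=\frac{\prod_{i\in I}Z_i(t)}{\prod_{j\in J}(1-t^{2w_j})},\\
Z_i(t):=\sum_{S\subset Inc_i,\ 2w(S)<W_i}(-1)^{|S|}\big(t^{2w(S)}-t^{W_i}\big).
\end{gathered}
\end{equation}
For instance, with unit weights, vertices of degree $1$, $2$, $3$ give $Z_i=1-t$, $1-t^2$, $1-3t^2+2t^3$.

\begin{Theorem}\label{crit}
Assume \eqref{H1}--\eqref{H3}. Let $V\in C^1([0,+\infty))$ be bounded from above, with $V(m)/m^{q'}\to-\kappa\in(-\infty,0]$ as $m\to+\infty$. Then \eqref{MFG} has a solution in each of the following cases.
\begin{itemize}
\item[(i)] $\kappa=0$.
\item[(ii)] $\kappa>0$; $H_j(x,p)/|p|^q$ tends to a constant $a_j$ as $|p|\to\infty$, uniformly in $x$; and, for the weights $w_j=\nu_ja_j^{-1/q}$,
\[
P_\kappa:=\frac{qq'\sin(\pi/q)}{\pi}\Big(\frac{\kappa}{1+q'}\Big)^{1/q'}\notin\cP,\qquad\sum_{P<P_\kappa}d_P\ne0 .
\]
\end{itemize}
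\end{Theorem}

\begin{Remark}\rm
By Lemma \ref{nonpol}, on every network the last two conditions hold for an unbounded open set of values of $\kappa$. We make no claim for the other values. Case (i) is the expected counterpart of the subcritical result of \cite{ci} and is included for completeness. Together with Theorem \ref{super} it shows that, under \eqref{H1}--\eqref{H3} and if $\G$ is not a cycle, the system with $V(m)=-\kappa m^\alpha$ is solvable for all $\kappa>0$ and all $\alpha\ge1$ with $\alpha\ne q'$.
\end{Remark}

\subsection{On the level sets of the density}

We first complete the choice \eqref{true}. For each $i$ fix $k\in Inc_i$. For large $\lambda$, let $b_i$ be the unique positive solution of $h_k(v_i,b_iw_k/\nu_k)=1$; it is continuous in $\lambda$. We denote the resulting data by $\cD(\lambda,\gamma)$. By \eqref{H2}, $r_{ij}\in[K_0^{-1},K_0]$ for some $K_0\ge1$ independent of $\lambda$. By \eqref{H3}, $h_j(v_i,\pm r_{ij})\to1$ as $\lambda\to\infty$.

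Set $q_0=\min\{q,2\}$, $q_1=\max\{q,2\}$ and $\beta=\min\{\frac14,\frac{q'-1}{q'+3}\}$. Fix $K$ such that
\begin{equation}\label{K}
h_j\ge K^{-1}|p|^{q_0}-K,\qquad |h_j|+|\pd_xh_j|\le K(1+|p|^{q_1})
\end{equation}
holds for the Hamiltonians in \eqref{true} with $\lambda\ge1$, and also for $(p/r(x))^2$ whenever $r:[0,l_j]\to[K_0^{-1},K_0]$ is affine. Given $M\ge1$ and $0<\sigma<\min\{\frac14,\min_jl_j\}$, we put
\[
R=M/\sigma
\]
and consider the following conditions on the data.
\begin{itemize}
\item[(D1)] $h_j$ is convex in $p$ and satisfies \eqref{K}; moreover $f\ge-1$, $\e\le1$, $\gamma\le\sigma$, $r_{ij}\in[K_0^{-1},K_0]$ and $|\omega_j-w_j|\le\sigma w_j$.
\item[(D2)] $h_j\ge-\sigma$, $h_j(x,0)\le\sigma$, $|h_j(v_i,\pm r_{ij})-1|\le\sigma$, and $|f|\le\sigma$ on $[0,R]$.
\item[(D3)] For a given $s\ge2R$: $g\le1-\beta$ on $(0,s]$ and $f\ge1+\beta$ on $[s,+\infty)$.
\end{itemize}
In this section $C$, $C_1$ and the constants in $O(\cdot)$ depend only on $\G,\nu,w,q,K_0,K$, and \emph{not on $\sigma$ or $M$}. We shall require finitely many times that $\sigma$ be small in terms of these quantities, and we fix it accordingly. If $V$ is bounded from above, $\cD(\lambda,\gamma)$ satisfies (D1)--(D2) for all $\gamma\in[0,\sigma]$ and all $\lambda$ larger than some $\lambda_0(M)$.

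\begin{Lemma}\label{apriori}
Under {\rm(D1)}, every solution of mass at most $M$ satisfies
\begin{equation}\label{bounds}
|p|\le C,\qquad |c|\le CM,\qquad m\le CM/\e .
\end{equation}
If {\rm(D2)} also holds, then on every edge
\begin{equation}\label{energy}
|h_j(x,p)-1+g(m)|\le CM/m .
\end{equation}
For a continuous family of data satisfying {\rm(D1)}, with a compact parameter set, the solutions of mass one form a compact set. If $\gamma>0$ throughout, so do the solutions of mass at most $M$.
\end{Lemma}
\begin{Proof}
By \eqref{ode} and (D1), $p'\ge|p|^{q_0}/C$ wherever $|p|\ge C$. Since $q_0>1$ and $p_j$ does not blow up in $[0,l_j]$, we get $p_j(0)\le C$ and $p_j(l_j)\ge-C$, that is $p_{ij}\le C$. The sum in \eqref{vert} is nonnegative, so $|p_{ij}|\le C$. As $p$ increases wherever $|p|$ is large, the bound extends to the interior of the edges. By convexity and \eqref{K}, also $|\pd_ph_j|\le C$ along the solution.

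If $c_j>0$, the inequality $\e\nu_jm'\ge c_j-Cm$ gives $m(x)\ge c_jC^{-1}(1-e^{-Cx/\nu_j})$. Integrating, we find $c_j\le CM$. If $c_j<0$ we argue from the other end. It follows that $\int_{e_j}|m'|\le CM/\e$. Each edge contains a point $x_j$ with $m(x_j)\le M/l_j<R$, and \eqref{bounds} follows.

The function $E=m\,(h_j(x,p)-1+g(m))-c_jp$ satisfies $E'=m\,\pd_xh_j$, so its oscillation on $e_j$ is at most $CM$. Under (D2) we have $|E(x_j)|\le CM$. Thus $|E|\le CM$, which gives \eqref{energy}.

By \eqref{bounds} and \eqref{ode}, a sequence of solutions has a subsequence converging in $C^1$ on each edge, with limit $m\ge0$. This limit is not identically zero, since either its mass is one, or $m(v_i)\ge\gamma^2/C>0$ by \eqref{vert}. It remains to prove that $m>0$. If $m$ vanishes inside $e_j$, then $m'=0$ there, so $c_j=0$ and $m_j\equiv0$. If $m(v_i)=0$, then $n_{ij}c_j=\e\nu_jn_{ij}m_j'(v_i)\ge0$ for all $j\in Inc_i$. These numbers add up to zero, so $c_j=0$ and $m_j\equiv0$ on all the incident edges. By connectedness, either case would give $m\equiv0$.
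\end{Proof}

\begin{Definition}
For $m\in C^1(\G)$ and $\ell>0$, let $N_j$ be the number of points of $[0,l_j]$ where $m_j=\ell$, each endpoint being counted as one half. Set $\Per(m,\ell)=\sum_jw_jN_j$. The level $\ell$ is \emph{regular} if $m_j'\ne0$ at all these points and
\begin{equation}\label{balance}
\sum_{j\in Inc_i}w_j\sgn\big(n_{ij}m_j'(v_i)\big)=0\qquad\text{whenever } m(v_i)=\ell .
\end{equation}
\end{Definition}

If $\ell$ is regular, then $\Per$ is constant near $(m,\ell)$ in $C^1(\G)\times\R$. Indeed, the interior crossings persist. Let $m(v_i)=\ell$. If the perturbed value at $v_i$ lies above the perturbed level, there is one crossing near $v_i$ on each edge along which $m$ decreases from $v_i$, and none on the others. If it lies below, the two groups of edges are exchanged. If it lies on the level, every edge counts one half. By \eqref{balance}, the contribution is $W_i/2$ in all three cases. Moving $\ell$ slightly, we also see that $\Per(m,\ell)\in\cP$.

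\begin{Lemma}\label{regular}
Assume {\rm(D1)--(D2)} and consider a solution of mass at most $M$. Then
\begin{equation}\label{transv}
m\ge R,\quad h_j(x,p)\ge\beta/2\qquad\Longrightarrow\qquad |p|\ge1/C,\quad -\sgn(p)\,\e m'\ge m/C .
\end{equation}
Moreover the level $R$ is regular, and \eqref{transv} applies wherever $m=R$.
\end{Lemma}
\begin{Proof}
By convexity, $p\,\pd_ph_j\ge h_j-\sigma\ge\beta/4$. Both factors are bounded, so they have the same sign and modulus at least $1/C$. Since $|c_j|\le C\sigma m$, the second equation in \eqref{ode} gives \eqref{transv}.

Where $m=R$ we have $h_j=1+O(\sigma)$ by \eqref{energy}, so \eqref{transv} applies. Suppose that $m(v_i)=R$. By (D2), the convex functions $t\mapsto h_j(v_i,\pm tr_{ij})$ are at most $t+\sigma$ on $[0,1]$, and at least $1-\sigma+(t-1)(1-2\sigma)$ for $t\ge1$. Hence $|p_{ij}|/r_{ij}=1+O(\sigma)$, and \eqref{vert} gives
\[
\sum_{j\in Inc_i}w_j\sgn p_{ij}=O(\sigma).
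\]
The left-hand side belongs to a finite set determined by $w$, so it vanishes if $\sigma$ is small. By \eqref{transv}, this is \eqref{balance}.
\end{Proof}

We call $\Per(m,R)$ the \emph{perimeter} of the solution. Under (D1)--(D2) it is locally constant on the solutions of mass at most $M$, also when the data vary.

\begin{Lemma}\label{mass}
Assume {\rm(D1)--(D2)}. A solution of mass at most $M$ and perimeter $P$ satisfies
\begin{equation}\label{low}
\int_{\{m<R\}}m\,dx\le C(1+P)\e R+CM\,|\{m>R\}| .
\end{equation}
If {\rm(D3)} also holds, its mass is at most $C_1(1+P)\e s$.
\end{Lemma}
\begin{Proof}
By \eqref{ode},
\[
\e\nu_j(mp)'=c_jp-m\,\big(p\,\pd_ph_j-h_j+1-f(m)\big),
\]
and the last bracket is at least $1-2\sigma\ge1/2$ where $m<R$. The set $\{m<R\}$ consists of at most $C(1+P)$ intervals of the edges. Integrating over them, we get
\[
\frac12\int_{\{m<R\}}m\,dx\le C(1+P)\e R+\sum_jc_j\int_{\{m_j<R\}}p\,dx .
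\]
The scalar product of \eqref{cyc} with $c$ shows that $\sum_jc_j\int_{e_j}p\le0$ (for $\theta=1$ we have $c=0$). Hence the last sum is at most $CM|\{m>R\}|$, which proves \eqref{low}.

Assume (D3), and let $U$ be one of the at most $CP$ components of the sets $\{m_j>R\}$. At the points of $U$ where $m\le s$ we have $h_j\ge\beta/2$ by \eqref{energy}, so \eqref{transv} applies. Where $m\ge s$ we have $\e\nu_jp'\ge\beta/2$. Thus $p$ vanishes at most once in $U$, passing from negative to positive values. It follows that $U\cap\{m\ge s\}$ is an interval, possibly empty, and that $m$ is monotone on each of the at most two remaining intervals. On these, $\int m\le C\e\int|m'|\le C\e s$.

The interval $U\cap\{m\ge s\}$ has length at most $C\e$, because $p$ is bounded. If it is nonempty, it contains a point where $m=s$, because $m(x_j)<R$. Since $|m'|\le Cm/\e$ on this interval, $m\le Cs$ there. Therefore $\int_{\{m>R\}}m\le CP\e s$. We conclude by \eqref{low}, since $M|\{m>R\}|\le\int_{\{m>R\}}m$.
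\end{Proof}

\subsection{On the index of the solutions with given perimeter}

Let $\cS_P$ be the set of the solutions with mass at most $M$ and perimeter $P$.

\begin{Proposition}\label{degree}
Assume {\rm(D1)--(D3)} and $\gamma>0$. If $P\in\cP$ and $C_1(1+P)\e s<M$, then $\cS_P$ is isolated and $\ind\cS_P=\iota\,d_P$. The sign $\iota=\pm1$ depends only on the ordering of the unknowns and of the equations.
\end{Proposition}
\begin{Proof}
Let $f_*\in C^1$ vanish on $[0,3s/4]$, increase strictly on $[3s/4,s]$ and equal $2$ on $[s,+\infty)$. It satisfies (D3). Let $r_j(x)$ be the affine function on $e_j$ with the values $r_{ij}$ at the endpoints. We deform the data in four steps.
\begin{enumerate}
\item Move $\theta$ to $1$.
\item Move $h_j$ to $(p/r_j(x))^2$ and $f$ to $f_*$ along segments.
\item Move each $r_{ij}$ linearly to $1$, keeping $h_j=(p/r_j(x))^2$.
\item Move $\omega$ and $\gamma$ linearly to the values given by Lemma \ref{model}, and then decrease $\e$ as required there.
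\end{enumerate}
Conditions (D1)--(D3) are convex in $(h,f)$, and they hold along the whole path with the same $s$. By Lemmas \ref{apriori} and \ref{regular}, the sets $\cS_P$ form a compact family. By Lemma \ref{mass} their elements have mass strictly less than $M$, so this family is also relatively open. By (I1) the index is constant, and Lemma \ref{model} gives its final value.
\end{Proof}

\subsection{Proof of Theorem \ref{super}}

\begin{Proofc}{Proof of Theorem \ref{super}}
By \eqref{V}, $V\le0$ on $[s_0,+\infty)$, so $V$ is bounded from above. We take $M=1$.

We first find values of $\lambda$ for which (D3) holds and $\e s$ is small. Let $G(m)=-m^{-1}\int_0^mV$. By \eqref{V}, $G(2s)+V(s)/4$ is bounded from below for $s\ge s_0$, so $\limsup_{m\to\infty}G(m)/m^{q'}=+\infty$. For large $n$, let $s_n$ be the first $m\ge1$ with $G(m)=nm^{q'}$. Then $s_n\to\infty$ and $G\le G(s_n)$ on $(0,s_n]$. The derivative of $G(m)/m^{q'}$ at $s_n$ is nonnegative, and hence
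\[
-V(s_n)=G(s_n)+s_nG'(s_n)\ge(1+q')G(s_n).
\]
By \eqref{V}, $-V\ge\frac12(1+q')G(s_n)$ on $[s_n,+\infty)$. Set $\lambda_n=\frac14(3+q')G(s_n)$. For the data $\cD(\lambda_n,\gamma)$ we obtain
\[
g\le1-\frac{q'-1}{q'+3}\ \text{ on }(0,s_n],\qquad f\ge1+\frac{q'-1}{q'+3}\ \text{ on }[s_n,+\infty),\qquad \e s_n\le n^{-1/q'} .
\]
In particular (D3) holds with $s=s_n$ for large $n$.

Now fix any $\Lambda>\lambda_0(1)$, and consider a solution of mass at most one for $\cD(\Lambda,\gamma)$. Between two consecutive points of an edge where $m=R$, the function $p$ varies by at least $1/C$, by Lemma \ref{regular}. By \eqref{ode} and \eqref{bounds}, $|p'|$ is bounded in terms of $\Lambda$ and $V$. Hence the perimeter is at most some $P_0$, independent of the solution and of $\gamma\in[0,\sigma]$. By Lemma \ref{nonpol} there is $P>P_0$ with $d_P\ne0$. Fix $n$ so large that $\lambda_n>\Lambda$, $s_n\ge2R$ and $C_1(1+P)n^{-1/q'}<1$.

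Let $\gamma\in(0,\sigma]$. Let $\Sigma$ be the set of the pairs formed by $\lambda\in[\Lambda,\lambda_n]$ and an element of $\cS_P$ for $\cD(\lambda,\gamma)$. This set is compact. Its slice at $\Lambda$ is empty, and its slice at $\lambda_n$ has index $\iota d_P\ne0$ by Proposition \ref{degree}. If no element of $\Sigma$ had mass one, $\Sigma$ would be relatively open, contradicting (I1). So there is a solution of mass one for some $\lambda\in[\Lambda,\lambda_n]$.

Letting $\gamma\to0$ and using Lemma \ref{apriori}, we obtain a solution of \eqref{MFG} with $\rho\le-\Lambda$. As $\Lambda$ is arbitrary, there is a sequence of solutions with $\rho\to-\infty$. At a minimum point $x$ of $u$ we have $u'=0$ and $u''\ge0$; at a vertex this follows from the Kirchhoff condition. Hence $V(m(x))\le H_j(x,0)+\rho$, which forces $\max_\G m\to+\infty$ along the sequence.
\end{Proofc}

\subsection{Proof of Theorem \ref{crit}}

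\begin{Lemma}\label{quant}
Let $H$ and $V$ be as in Theorem \ref{crit}(ii), and fix $M\ge1$. Consider a sequence of solutions of mass at most $M$ for $\cD(\lambda,\gamma)$, with $\lambda\to\infty$ and $\gamma\in[0,\sigma]$. Then their perimeters $P$ are bounded, and $\int_\G m\,dx-P/P_\kappa\to0$.
\end{Lemma}
\begin{Proof}
We have $h_j\to a_j|p|^q$ locally uniformly, and by convexity the derivatives in $p$ converge in the same way. Set $\xi_*=((1+q')/\kappa)^{1/q'}$ and $A(\xi)=1-(\xi/\xi_*)^{q'}$. Since $\e m\le CM$, estimate \eqref{energy} becomes
\begin{equation}\label{profile}
a_j|p|^q=A(\e m)+O(M/m)+o(1).
\end{equation}
Fix $\zeta\in(0,1)$ with $(1+q')\zeta^{q'}\ge2$, and let $\ell\in[R,\zeta\xi_*/\e]$. We always have $M/\ell\le\sigma$, and $M/\ell=o(1)$ uniformly in the range where $A(\e\ell)\le1/2$. So, for large $\lambda$, at the points where $m=\ell$ we have
\[
\nu_j|p|=w_jA(\e\ell)^{1/q}(1+O(\sigma)),\qquad pm'<0,\qquad C^{-1}\le\frac{m}{\e|m'|}\le C_\zeta .
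\]
For the last two relations we use \eqref{transv} if $A(\e\ell)\ge1/2$, and $c_j/\ell=o(1)$ otherwise. Also $\gamma/\sqrt\ell=O(\sigma)A(\e\ell)^{1/q}$. As in Lemma \ref{regular}, \eqref{vert} now gives \eqref{balance}. Thus all these levels are regular, and $\Per(m,\ell)=P$ for all of them.

By a change of variables,
\[
\int_{\{R<m<\zeta\xi_*/\e\}}m\,dx=\int_{\e R}^{\zeta\xi_*}\sum_{x:\,\e m(x)=\xi}\frac{m(x)}{\e|m'(x)|}\,d\xi .
\]
The left-hand side is at most $M$, so $P$ is bounded. For fixed $\xi>0$, the summand at a point of $e_j$ equals $\nu_j/|\pd_ph_j-c_j/m|$, which tends to $w_jq^{-1}A(\xi)^{-1/q'}$ by \eqref{profile}. By dominated convergence, the integral equals
\[
\frac{P\xi_*}{q}\int_0^\zeta(1-t^{q'})^{-1/q'}dt+o(1).
\]

For fixed $R'>R$, the same change of variables gives $|\{m>R\}|\le C_\zeta P\e R'+M/R'$. Thus $|\{m>R\}|\to0$, and by \eqref{low} the mass in $\{m\le R\}$ tends to zero.

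The set $\{\e m\ge\zeta\xi_*\}$ consists of at most $CP$ intervals. On it $f(m)\ge2-o(1)$, so $\e\nu_jp'\ge1/2$, while $|p|\le C(1-\zeta)^{1/q}+o(1)$ by \eqref{profile}. Since $\e m\le CM$, this set carries a mass at most $CMP(1-\zeta)^{1/q}+o(1)$. We conclude by letting $\zeta\to1$, because $\int_0^1(1-t^{q'})^{-1/q'}dt=\pi/(q'\sin(\pi/q))$.
\end{Proof}

\begin{Proofc}{Proof of Theorem \ref{crit}}
We claim that, for some large $\lambda$ and all $\gamma\in(0,\sigma]$, the solutions for $\cD(\lambda,\gamma)$ of mass at most one form an isolated set with nonzero index.

In case (i), take $M=1$. Since $m\le C/\e$, we have $g(m)=o(1)$ as $\lambda\to\infty$. By \eqref{energy}, \eqref{transv} then applies wherever $m\ge R$. If $\max m\ge R$, the maximum is attained at a vertex $v_i$, and $p_{ij}\ge1/C$ for all $j\in Inc_i$. This contradicts \eqref{vert}, since $\sigma$ is small. Hence $m<R$, and our set is $\cS_0$. A modification of $f$ on $(R,+\infty)$ changes neither $\cS_0$ nor the map $F$ near it, so we may assume (D3) with $s=2R$. For large $\lambda$, Proposition \ref{degree} gives the index $\iota d_0=\iota$.

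In case (ii), set $\xi_0=(3/(2\kappa))^{1/q'}$ and $s=\xi_0/\e$. Then $g\le\frac{3}{2(1+q')}+o(1)$ on $(0,s]$ and $f\ge\frac32-o(1)$ on $[s,+\infty)$. So (D3) holds for large $\lambda$. Fix $M>\max\{1,C_1(1+P_\kappa)\xi_0\}$. By Lemma \ref{quant} and $P_\kappa\notin\cP$, for large $\lambda$ the elements of $\cS_P$ have mass less than one if $P<P_\kappa$, and greater than one if $P>P_\kappa$. By Proposition \ref{degree}, our set has index $\iota\sum_{P<P_\kappa}d_P\ne0$. The claim is proved.

Keep this $\lambda$ and replace $f$ by $f+t$, with $t\ge0$. Condition (D1) still holds. Since $|p|\le C$ and $\e\nu_jp'\ge t-K-2$, there is $t_1$, independent of $\gamma$, for which no solution has mass at most one. By Lemma \ref{apriori} and (I1), for each $\gamma\in(0,\sigma]$ there is a solution of mass one for some $t\in[0,t_1]$. Letting $\gamma\to0$, we obtain a solution of \eqref{MFG} with $\rho=-\lambda(1-t)$.
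\end{Proofc}

\appendix
\section{Appendix}\label{app}

\subsection{Auxiliary results for the model problem}

\begin{Lemma}\label{model}
Let $\theta=1$, $h_j=p^2$, $r_{ij}=1$ and $f=f_*$, as in the proof of Proposition \ref{degree}. There are $\omega$ and $\gamma>0$, compatible with {\rm(D1)}, such that for each $P\in\cP$ and all sufficiently small $\e$ we have $\ind\cS_P=\iota\,d_P$.
\end{Lemma}
\begin{Proof}
\emph{Step 1: the phase plane.} Equation \eqref{cyc} reads $c=0$, and we drop it together with the unknown $c$. Set $\phi=\sqrt{m/R}$, $\psi=-\phi p$, $\psi_{ij}=n_{ij}\psi_j(v_i)$ and $\gamma_0=\gamma/\sqrt R$. In the variable $y=x/(\e\nu_j)$, the edge $e_j$ has length $L_j=l_j/(\e\nu_j)$ and the problem becomes
\begin{equation}\label{nls}
\dot\phi=\psi,\qquad\dot\psi=\tfrac12Q'(\phi),\qquad -\gamma_0-\sum_{j\in Inc_i}\omega_j\psi_{ij}=0,
\end{equation}
where $Q(\phi)=\phi^2(1-g(R\phi^2))$. This change of variables multiplies all the indices by one fixed sign.

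We extend $Q$ by $\phi^2$ to $\phi\le0$, so that $Q=\phi^2$ on $(-\infty,1]$. This creates no new solution. Indeed, a minimum of $\phi$ at a vertex contradicts the vertex equation. A negative interior minimum contradicts $\ddot\phi=\phi$. A zero interior minimum makes $\phi$ vanish on the edge, so it is also attained at a vertex.

On $(0,+\infty)$ the function $Q$ has a single critical point, a maximum located beyond $1$, and $Q(+\infty)=-\infty$. The quantity $\tau=Q(\phi)-\psi^2$ is conserved. The orbits with $|\tau|\le1/2$ meet the line $\phi=1$ transversally. The duration of a complete arc in $\{\phi>1\}$ is a bounded $C^1$ function of $\tau$. After entering $\{\phi<1\}$, an orbit returns to the line if and only if $\tau>0$. It does so after the time $2\operatorname{arccosh}(\tau^{-1/2})$, and we call such an arc a \emph{valley}.

Choose $\omega$ close to $w$ so that, for all $i$ and $S\subset Inc_i$, the number $2\omega(S)-\omega(Inc_i)$ is nonzero and has the sign of $2w(S)-W_i$ whenever the latter is nonzero. We call $S$ \emph{light} if $2\omega(S)<\omega(Inc_i)$. Next fix $\delta\in(0,\frac12)$ and $\gamma\in(0,\sigma]$ so small that
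\begin{equation}\label{nonres}
\sgn\Big(\gamma_0+\sum_{j\in Inc_i}\omega_j\psi_{ij}\Big)=\sgn\sum_{j\in Inc_i}\omega_j\sgn\psi_{ij}\qquad\text{if all }|\psi_{ij}^2-1|\le\delta .
\end{equation}
Finally fix $\eta\in(0,\delta/10)$ with $\sqrt\eta\,\omega(J)<\gamma_0$. From now on $\e$ is small, depending on these choices and on $P$.

The set $\cS_P$ coincides with the set of the solutions of \eqref{nls} with perimeter $P$ and $|\tau|<\delta$ on all edges. To see this, note that $|\tau|\le C\sigma\le1/2$ on $\cS_P$, by \eqref{energy}. An orbit with $\tau\le-\delta$ stays positive only for a bounded time. A positive orbit with $\tau\ge\delta$ has a bounded period, so it crosses $\phi=1$ too often on a long edge. Conversely, for a positive solution with perimeter $P$ and $|\tau|<\delta$, the integral $\int\phi^2dy$ is bounded independently of $\e$, because $\ddot\phi=\phi$ where $\phi\le1$. Its mass is therefore less than $M$ for small $\e$.

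\emph{Step 2: the matching equations.} By \eqref{nonres}, $\phi(v_i)\ne1$ on $\cS_P$. We call a vertex, and the ends of the edges at it, \emph{low} if $\phi(v_i)<1$ and \emph{high} otherwise. The set $\cS_P$ splits into finitely many isolated \emph{types}. A type is specified by the set of high vertices and by the numbers $N_j$ of crossings, with $\sum w_jN_j=P$. Here $N_j$ is odd exactly when one end of $e_j$ is low and the other is high, and $N_j\ge2$ when both are high.

Fix a type and an edge, and omit the index $j$. Let $z=(\phi,\psi)$ and $\bar z=(\bar\phi,\bar\psi)$ be the unknowns at the initial and the final end, both derivatives being taken into the edge. Put $\alpha=\phi+\psi$, and use bars for the quantities evaluated at $\bar z$. We restrict each end to the bounded set
\[
\{|\phi|<1,\ |\tau|<\delta\}\ \text{ if it is low},\qquad\{\phi>1,\ |\tau|<\delta\}\ \text{ if it is high}.
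\]
At a low end $|\phi\pm\psi|\le3$, and so $|\tau|\le3|\alpha|$. If $\Phi$ is the flow, the matching equation is $(\bar\phi,-\bar\psi)-\Phi_L(z)=0$. By (I2) and the mean value formula, we may replace it near its zeros by $\chi(\bar\phi,-\bar\psi)-\chi(\Phi_L(z))=0$, for any $C^1$ map $\chi$ with positive Jacobian.

If $N=0$, take $\chi(\phi,\psi)=(-\phi-\psi,\phi-\psi)$. Dividing the first component by $e^L$, we obtain the pair
\begin{equation}\label{N0}
\big(\alpha-e^{-L}(\bar\phi-\bar\psi),\ \bar\alpha-e^{-L}(\phi-\psi)\big).
\end{equation}

If $N\ge1$, let $T(z)$ be the first time at which the orbit of $z$ meets $\phi=1$. At a high end $T$ is bounded. At a low end it is finite exactly when $\alpha>0$, which we add to the restrictions, and then $T=\log\big((1+\sqrt{1-\tau})/\alpha\big)$. Take $\chi(\phi,\psi)=(\tau,T(\phi,-\psi))$. Its second component is the time elapsed since the last crossing. It has derivative $1$ along the vector field $\frac12(-\pd_\psi\tau,\pd_\phi\tau)$ of \eqref{nls}, so the Jacobian of $\chi$ is $2$. We obtain the pair
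\begin{equation}\label{N1}
\big(\bar\tau-\tau,\ T(z)+T(\bar z)+T_N(\tau)-L\big),
\end{equation}
where $T_N(\tau)$ is the time from the first to the $N$-th crossing. If a valley lies between these crossings, we add the restriction $\tau>0$.

Conversely, on the restricted domains every zero of \eqref{N0} or \eqref{N1} corresponds to an orbit which joins the two ends with $N$ crossings. For \eqref{N1} this holds because $\tau$ and the direction of a crossing determine the crossing point.

\emph{Step 3: decoupling the two ends.} We deform these pairs into one equation for each end, keeping the vertex equations. In all the homotopies below, the zeros satisfy $|\tau|\le\delta/2$ at all ends and $\alpha\ge-\delta$ at the low ends, and they stay away from the boundary of the added restrictions. Then $\phi(v_i)$ stays away from $1$ by \eqref{nonres}. At a low vertex, $\omega(Inc_i)\phi(v_i)=\gamma_0+\sum_j\omega_j\alpha_{ij}$ gives $\phi(v_i)\ge-\delta$. So the zeros remain in a compact subset of the domain, and (I1) applies. We write $\sim$ for an application of (I2).

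\emph{Case 1: $N=0$.} We let the coefficient $e^{-L}$ in \eqref{N0} decrease to zero. The zeros have $|\alpha|,|\bar\alpha|\le3e^{-L}$, and we reach $(\alpha,\bar\alpha)$.

\emph{Case 2: there is a valley}, that is $N\ge3$, or $N=2$ with high ends. We move the second component of \eqref{N1} linearly to $\eta-\tau$. At a zero $\bar\tau=\tau>0$, and at each low end the value of $\alpha$ is at least $\tau/3$. Hence both interpolated functions are negative if $\tau>\eta$, since $L$ is large. Both are positive if $\tau$ is close to $0$, since $T_N(0^+)=+\infty$. We reach $(\bar\tau-\tau,\eta-\tau)\sim(\tau-\eta,\bar\tau-\eta)$.

\emph{Case 3: $N=1$.} Suppose that the initial end is low. The second component of \eqref{N1} differs from $-\log\alpha-L$ by a bounded function, and we move it linearly to $\eta-\alpha$. At the zeros $\alpha$ is at most $\eta$ and stays away from $0$, so $|\tau|=|\bar\tau|\le3\eta$. We can now drop the restriction $\alpha>0$ and move the pair linearly to $(\bar\tau-\eta,-\alpha)\sim(\alpha,\bar\tau-\eta)$. Meanwhile $0\le\alpha\le\eta$ and $|\tau|,|\bar\tau|\le3\eta$. If the final end is the low one, the same argument leads to $(\eta-\tau,-\bar\alpha)\sim(\tau-\eta,\bar\alpha)$.

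\emph{Case 4: $N=2$ with low ends.} The second component differs from $-\log(\alpha\bar\alpha)-L$ by a bounded function. We move it linearly to $\eta^4-\alpha\bar\alpha$, and then we move the first component linearly to $\bar\tau-\tau-\eta$. At the zeros $\alpha\bar\alpha$ is at most $\eta^4$ and stays away from $0$. Hence one of $|\tau|,|\bar\tau|$ is at most $3\eta^2$, and the other is at most $\eta+3\eta^2$.

At the end $\alpha=\bar\alpha=\eta^2$ is impossible, because $6\eta^2<\eta$. So the zeros split into two isolated parts, one with $\bar\alpha>\eta^2$ and one with $\alpha>\eta^2$. On $\{\bar\alpha>\eta^2\}$ we divide the second component by $\bar\alpha$, drop the restriction $\alpha>0$, and use
\[
\big(\bar\tau-t\tau-\eta,\ t\eta^4/\bar\alpha-\alpha\big),\qquad t\in[0,1].
\]
The zeros have $0\le\alpha\le\eta^2$, $|\bar\tau-\eta|\le3\eta^2$ and $\bar\alpha\ge\bar\tau/3>2\eta^2$. At $t=0$ we reach $(\bar\tau-\eta,-\alpha)\sim(\alpha,\bar\tau-\eta)$. On $\{\alpha>\eta^2\}$, the homotopy $(t\bar\tau-\tau-\eta,\,t\eta^4/\alpha-\bar\alpha)$ leads in the same way to $(-\tau-\eta,-\bar\alpha)\sim(\tau+\eta,\bar\alpha)$.

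Each end now carries one of the three equations
\[
\sA:\ \alpha=0,\qquad\sB:\ \tau-\eta=0,\qquad\sC:\ \tau+\eta=0 .
\]
High ends carry $\sB$. At low ends, $\sB$ and $\sC$ are taken on $\{\alpha>0\}$. The system has become a product over the vertices. Regrouping the unknowns and the equations by vertex gives a sign which does not depend on the type; together with the sign of Step 1, it defines $\iota$.

\emph{Step 4: the index at a vertex.} The unknowns at $v_i$ are $\phi$ and the $\psi_{ij}$. The equations of the ends describe the branches
\[
\sA:\ \psi=-\phi,\qquad\sB:\ \psi=\pm\sqrt{Q(\phi)-\eta},\qquad\sC:\ \psi=+\sqrt{\phi^2+\eta}.
\]
At a high vertex $\phi$ ranges between $1$ and the root $\phi^*>1$ of $Q=\eta$. At a low vertex it ranges between $\sqrt\eta$ and $1$ if some end carries $\sB$, and between $-1$ and $1$ otherwise.

Choose a branch $\Psi_j$ for each end, and let $S$ be the set of the ends with a positive square root. Thus $S$ contains all the ends $\sC$ and no end $\sA$. Put $k_S(\phi)=\gamma_0+\sum_j\omega_j\Psi_j(\phi)$. By the choice of $\eta$, $k_S$ is positive at the endpoint of the range different from $1$. In particular no zero lies where two branches meet. By \eqref{nonres}, $k_S(1)<0$ if $S$ is light, and $k_S(1)>0$ otherwise.

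Near a zero, the equation of the end $j$ is a negative multiple of $\psi_{ij}-\Psi_j(\phi)$ if $j\in S$, and a positive multiple otherwise. So the zeros on these branches have index $(-1)^{|S|}$ times the degree of $-k_S$ on the range of $\phi$. This index is zero unless $S$ is light. For light $S$, it is $(-1)^{|S|}$ at a low vertex and $-(-1)^{|S|}$ at a high vertex.

\emph{Step 5: summation.} We compute $\iota\sum_P(\ind\cS_P)t^P$, each coefficient being taken for sufficiently small $\e$. We first declare each vertex low or high and choose a light set $S_i$ at it, with the sign found in Step 4. We then sum, on each edge, $t^{w_jN}$ over the outcomes of Step 3 which are compatible with these choices.

Give an end the label $1$ if it is high, $2$ if it is low and in $S_i$, and $0$ if it is low and not in $S_i$. The label $0$ allows $\sA$ and $\sB$, the label $2$ allows $\sB$ and $\sC$, and the label $1$ allows $\sB$. With $X=t^{w_j}$, the sums are as follows.
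\[
\begin{array}{c|l|l}
\text{labels}&\text{Cases 1, 3, 4}&\text{Case 2}\\\hline
(0,0)&1\ (\sA\sA)\ +\ X^2\ (\sA\sB)&X^4+X^6+\cdots\\
(0,2)&X^2\ (\sA\sB)&X^4+X^6+\cdots\\
(2,0)&X^2\ (\sC\sA)&X^4+X^6+\cdots\\
(2,2)&\text{none}&X^4+X^6+\cdots\\
(0,1),\ (1,0)&X\ (\sA\sB,\text{ resp. }\sB\sA)&X^3+X^5+\cdots\\
(2,1),\ (1,2)&\text{none}&X^3+X^5+\cdots\\
(1,1)&\text{none}&X^2+X^4+\cdots
\end{array}
\]
For the labels $(k,\bar k)$, the total is always $X^{k+\bar k}/(1-X^2)$. Assign each factor $X^k$ to the corresponding vertex. A low vertex then contributes $(-1)^{|S_i|}t^{2w(S_i)}$, and a high vertex contributes $-(-1)^{|S_i|}t^{W_i}$. The whole sum is therefore
\[
\prod_{j\in J}(1-t^{2w_j})^{-1}\prod_{i\in I}\ \sum_{S\subset Inc_i\text{ light}}(-1)^{|S|}\big(t^{2w(S)}-t^{W_i}\big).
\]
The sets with $2w(S)=W_i$ contribute zero. By the choice of $\omega$, this expression is $Z(t)$.
\end{Proof}

\subsection{Auxiliary results for the generating function}

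\begin{Lemma}\label{nonpol}
We have $d_0=1$. If $\G$ is a cycle with equal weights, then $Z\equiv1$. In every other case, $d_P\ne0$ for infinitely many $P$.
\end{Lemma}
\begin{Proof}
The first two statements are immediate from \eqref{Z}. Suppose that only finitely many $d_P$ are nonzero, and let $P^*$ be the largest such $P$. Comparing the highest powers in $Z\prod_j(1-t^{2w_j})=\prod_iZ_i$, we get
\[
P^*+2w(J)\le\sum_iW_i=2w(J).
\]
Hence $Z\equiv1$.

Let $w_*=\min_jw_j$, and let $k_i$ be the number of edges of weight $w_*$ at $v_i$. If $W_i\le2w_*$, then $Z_i=1-t^{W_i}$. If $W_i>2w_*$, then $Z_i=1-k_it^{2w_*}$ up to higher powers. If some $W_i$ were less than $2w_*$, the coefficient of $Z$ at $\min_iW_i$ would be negative. So $W_i\ge2w_*$ for all $i$. There are $\frac12\sum_ik_i$ edges of weight $w_*$, and therefore
\[
0=d_{2w_*}=-\sum_{W_i>2w_*}\frac{k_i}2-\sum_{W_i=2w_*}\Big(1-\frac{k_i}2\Big).
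\]
All the terms in the two sums are nonnegative, so they vanish. Thus every endpoint of an edge of weight $w_*$ has exactly two incident edges, both of weight $w_*$. Since $\G$ is connected, it is a cycle with equal weights.
\end{Proof}

\end{document}
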